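\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CE}{\mathrm{CE}}

\begin{document}

\begin{center}
{\huge\sc The Price of Delegation under\\[4pt] Risk Constraints}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\bf Abstract}
\end{center}

\noindent
A manager who does not know expected returns delegates trading to a trader who does. Her only instrument is to restrict his trades. We determine how much she must lose. Suppose she splits the capital into separate books and freezes each book at its own profit target. Then, in every It\^o market with an equivalent local martingale measure, the optimal wealth of a trader with smooth concave utility is at least as good as $\psi(Y)$, for every attainable wealth $Y$ and every more risk--averse manager. A positive nondecreasing $\psi$ can be guaranteed in this way if $\int_1^\infty\psi(y)y^{-2}dy<1$, and by no rule if the integral exceeds one. For CRRA preferences, a strictly more risk--averse manager and a market price of risk bounded by one, the minimax ratio of her first--best to her delegated certainty equivalent is of exact order $T$, the horizon. The lower bound covers all rules that do not use the drift. In contrast, limits that depend only on time and the current market coefficients, such as constant VaR limits, lose an exponential factor in an explicit market when the trader's relative risk aversion is below one and the manager's is above one. Finally, if surplus may be written off, a second rule makes every stochastically undominated choice dominate $cY/\log^{2+\varepsilon}(e+Y)$ in the first order. The exponent $2$ cannot be lowered by closed rules in finite--state markets.

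\medskip
\begin{flushleft}
{\bf JEL classification:} G11, G32, D82\\
{\bf Mathematics Subject Classification (2020):} 91G10, 91B03, 60G44\\
{\bf Keywords:} constrained utility maximization, CRRA preferences, delegation, incomplete markets, risk limits, stochastic dominance.
\end{flushleft}

\section{Introduction}

This paper is about the choice of a risk constraint. A manager entrusts capital to a trader in a continuous--time, possibly incomplete market. The trader knows the law of the prices and maximizes his own expected utility of terminal wealth. The manager has a different attitude to risk and does not know the expected returns. We ask how close she can come, by restricting his trades, to what she would obtain if she knew the market and traded herself.

This conflict is the reason that Moreno--Bromberg, Pirvu and R\'eveillac \cite{MPR} give for imposing risk limits. They take the limit as given and solve the trader's problem. That leaves open whether the limit serves the manager, and what the best limit can do. Their three--fund theorem shows where the difficulty lies. The third fund hedges future investment opportunities, and it depends on the preferences of whoever trades. Manager and trader may therefore disagree about the direction of a position as well as its size.

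\bigskip
\noindent{\bf Existing Research:}
Basak and Shapiro \cite{BS} found that a VaR limit on terminal wealth can increase large losses. Cuoco, He and Isaenko \cite{CHI} showed that this effect disappears when the limit is re--evaluated continuously. Such dynamic limits were studied for the growth rate in \cite{PZ}, for S--shaped utility in \cite{ABT}, and for CRRA utility in incomplete It\^o markets in \cite{MPR}, which builds on the BSDE method of \cite{HIM}. In these works the constraint is exogenous.

The choice of a constraint for an informed agent is the delegation problem of Holmstr\"om \cite{Hol}. See \cite{AM,Kle} for Bayesian solutions, \cite{HLL,MNZ} for recent prior--free criteria, \cite{KK} for approximation guarantees in delegated search, and \cite{PPV} for a portfolio model with one risky asset. Frankel \cite{Fra} studies mechanisms, such as rankings and quotas, under which all agents act as the principal would. In a complete market the analogous device is to prescribe the risk--neutral law of terminal wealth, since every trader then orders his payoff against the state prices \cite{Dyb}. An incomplete market has no single risk--neutral law to prescribe, and we know of no earlier guarantee for delegated trading that holds across such markets.

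Two further ideas are close to ours. Mixtures of \emph{one given} capital process, stopped at different levels, are used by Dawid et al.\ \cite{Daw}, and the condition $\int_1^\infty\psi(y)y^{-2}dy\le1$ is their characterization of calibrators. Goel and Meyerson \cite{GM} construct one point of a known convex set that approximates all symmetric concave objectives within a logarithmic factor. Neither problem involves an agent. Here a self--interested trader chooses a different strategy for each book, and the issue is what he will choose.

\bigskip
\noindent{\bf Our Contribution:}
We first study a constraint that we call a \emph{ladder}. Capital is divided into books, each book must stay nonnegative, and each is frozen when it reaches its target. The rule does not refer to the market or to anyone's preferences. Theorem \ref{th:ladder} shows that it protects every manager who is more risk--averse than the trader, whose utility is smooth and concave. For instance, one ladder guarantees her the expected utility of $cY/\log^{1+\varepsilon}(e+Y)$ for every attainable $Y$. Theorem \ref{th:threshold} gives the exact threshold for guarantees of this kind.

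Next we show that knowing both utilities does not improve the order of the loss. Fix two CRRA utilities, the manager's being strictly more risk--averse, and consider all markets on $[0,T]$ whose market price of risk is bounded by one. The smallest worst--case factor by which her certainty equivalent falls short of the first best is of order $T$ (Theorem \ref{th:price}). Equivalently, the minimax loss in her certainty--equivalent growth rate is
\[
\frac{\log T+O(1)}{T}.
\]
A ladder attains this rate. The lower bound holds for every rule that does not use the drift, including rules that depend on the whole trading history or on reports by the trader.

We then drop concavity and the ordering of the risk aversions. If the manager can commit to writing off surplus, a second rule makes every stochastically undominated choice dominate $cY/\log^{2+\varepsilon}(e+Y)$ in the first order (Theorem \ref{th:chain}). This applies to the optimal choice, whenever it exists, of any trader with a strictly increasing utility. The rule also works in finite--state markets, where no closed rule achieves an exponent below $2$ (Theorem \ref{th:two}).

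Finally, we return to the limits of \cite{CHI,MPR}, with thresholds that depend only on time and the current coefficients. Suppose the trader's relative risk aversion is a constant in $(0,1)$ and the manager's is a constant above $1$. In an explicit market every such limit costs her a factor exponential in $T$, even if it is computed with the true drift (Theorem \ref{th:example}).

\medskip
Section \ref{sec:model} sets up the model, and Section \ref{sec:analysis} analyzes ladders. Sections \ref{sec:crra} and \ref{sec:monotone} treat CRRA and general monotone preferences. The example is in Section \ref{sec:example}. Technical lemmas are collected in the appendix.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{The financial market}
Let $(\Omega,\FF,\{\FF_t\}_{t\in[0,T]},\PP)$ satisfy the usual conditions, with $\FF_0$ trivial and $\FF=\FF_T$, and carry an $m$--dimensional Brownian motion $W$. Prices are expressed in units of the bond. There are $n\le m$ stocks, with
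\[
dS_i(t)=S_i(t)\Big(\mu_i(t)\,dt+\sum_{j=1}^m\sigma_{ij}(t)\,dW_j(t)\Big).
\]
The coefficients are predictable, $\int_0^T(|\mu|+|\sigma|^2)\,dt<\infty$ a.s., and $\sigma$ has independent rows. The market price of risk is $\theta=\sigma'(\sigma\sigma')^{-1}\mu$. An \emph{It\^o market} is such a model satisfying the following assumption, which is automatic if $\theta$ is bounded.

\begin{assumption}
The prices are local martingales under some probability $\QQ\sim\PP$.
\end{assumption}

\subsection{Trading strategies and wealth}\label{ssec:wealth}
Let $\XX$ be the set of nonnegative self--financing wealth processes $X=1+\int H\,dS$. These processes are continuous. The set of attainable terminal wealths is
\[
\CC=\{Y\in L^0(\FF_T):\ 0\le Y\le X(T)\text{ for some }X\in\XX\}.
\]
By \cite[Proposition 3.1]{KS},
\begin{equation}\label{eq:C}
\CC\text{ is convex, solid and closed in probability},\qquad 1\in\CC,\qquad \E_\QQ[Y]\le1\text{ for }Y\in\CC.
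\end{equation}
Solid means that $0\le Y'\le Y\in\CC$ implies $Y'\in\CC$. In particular, $\CC$ contains countable convex combinations of its elements.

Some lower bounds use the \emph{canonical markets}. Here $\QQ$ is Wiener measure, $R$ is the coordinate process with its augmented filtration, and there is one stock, $dS=S\,dR$. Every $\PP\sim\QQ$ has a density process $\mathcal E(\int\theta\,dR)$ and defines an It\^o market with $\sigma=1$ and $\mu=\theta$. These markets are complete, and $\CC=\{Y\ge0:\E_\QQ[Y]\le1\}$ in all of them.

\subsection{The risk constraints}
Both parties care only about terminal wealth. We may therefore identify a rule with the set of terminal wealths that the trader can bring about under it.

\begin{definition}\label{def:mandate}
A \emph{mandate} assigns to each market a nonempty set $\MM\subset\CC$. This set must not change when $\PP$ is replaced by an equivalent probability, the filtration and the price processes being kept fixed.
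\end{definition}

The invariance says that the manager does not know the drift. Her rule may use prices, volatilities, observable factors, past positions and messages from the trader, and it may write off wealth. It may not pay him separately.

For $c\ge1$ let $\XX(c)$ consist of the processes in $\XX$ that are constant from the first time they reach $c$. These processes are bounded by $c$. A proper convex combination of two of them reaches $c$ only when both do, so $\XX(c)$ is convex. Stopping at $c$ a process that superreplicates $Y$ shows that
\begin{equation}\label{eq:stop}
\text{for every }Y\in\CC\text{ there is }X\in\XX(c)\text{ with }X(T)\ge Y\wedge c.
\end{equation}

\begin{definition}
Take targets $1=c_0<c_1<\cdots$, either finitely many or tending to infinity, and weights $w_k\ge0$ with $w_0>0$ and $\sum_kw_k=1$. The associated \emph{ladder} is the mandate
\[
\MM=\Big\{\sum_kw_kX_k(T):\ X_k\in\XX(c_k)\Big\}.
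\]
Its \emph{guarantee function} is $\psi(y)=w_0+\sum_{k\ge1}w_kc_k\one_{\{y\ge c_k\}}$.
\end{definition}

Thus book $k$ starts with capital $w_k$, and its risk limit drops to zero once it has grown by the factor $c_k$. Book $0$ is cash. This is an extreme case of the size--dependent limits discussed in \cite[Section 2.4]{MPR}, applied book by book. Note that
\begin{equation}\label{eq:kraft}
\int_1^\infty\psi(y)y^{-2}\,dy=\sum_kw_k.
\end{equation}

\subsection{The optimization problem}
A \emph{utility} is a concave $C^1$ function $U:(0,\infty)\to\R$ with $U'>0$, extended to $0$ by its limit. A \emph{best response} of the trader is an $\hat X\in\MM$ that maximizes $\E[U(X)]$ over $\MM$, with $\E[U(\hat X)]$ finite. Lemma \ref{lem:exist} gives existence for ladders, in particular for all ladders with finitely many books.

The manager evaluates wealth by $\E[V(X)]$. She is \emph{more risk--averse} than the trader if $V=G\circ U$ with $G$ concave and nondecreasing. Her first best is $\sup_{Y\in\CC}\E[V(Y)]$. She chooses the mandate without knowing $\PP$, and receives $\E[V(\hat X)]$.

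\section{Analysis}\label{sec:analysis}

A bold trader would like to finance very high outcomes at the expense of moderate ones. A ladder prevents this, because a book with a low target cannot deliver a high outcome. The next theorem shows that this is enough to protect the manager.

\begin{theorem}\label{th:ladder}
Consider a ladder with guarantee function $\psi$, an It\^o market and a utility $U$. Every best response $\hat X$ satisfies
\begin{equation}\label{eq:main}
\E[V(\hat X)]\ \ge\ \sup_{Y\in\CC}\E[V(\psi(Y))]\qquad\text{for every $V$ more risk--averse than $U$.}
\end{equation}
\end{theorem}

\begin{proof}
Write $\hat X=\sum_kw_k\hat X_k(T)$ and $\xi=U'(\hat X)$. Every element of the ladder is at least $w_0$, so $0<\xi\le U'(w_0)$. Fix $Y\in\CC$.

\emph{Step 1: one book.} Let $k\ge1$ with $w_k>0$, and take $X_k\in\XX(c_k)$ as in \eqref{eq:stop}. The trader could replace $\hat X_k$ by $(1-\varepsilon)\hat X_k+\varepsilon X_k$ and leave the other books alone. The resulting change in utility, divided by $\varepsilon$, is bounded in absolute value by $U'(w_0)w_kc_k$ and has nonpositive mean. Letting $\varepsilon\downarrow0$ gives
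\begin{equation}\label{eq:foc}
\E[\xi\,c_k\one_{\{Y\ge c_k\}}]\le\E[\xi X_k(T)]\le\E[\xi\hat X_k(T)].
\end{equation}

\emph{Step 2: the books below a wealth level.} Fix $x\ge w_0$ and put $s_k=\sum_{j\le k}w_jc_j$. Choose $\lambda_j\in[0,1]$ such that $\sum_{j\le k}\lambda_jw_jc_j=s_k\wedge x$ for all $k$. Then $\lambda_0=1$ and
\[
w_0+\sum_{k\ge1}\lambda_kw_kc_k\one_{\{Y\ge c_k\}}=\psi(Y)\wedge x,\qquad
w_0+\sum_{k\ge1}\lambda_kw_k\hat X_k(T)\le\hat X\wedge x.
\]
The bound by $\hat X$ uses $\lambda_k\le1$, and the bound by $x$ uses $\hat X_k\le c_k$. Multiply \eqref{eq:foc} by $\lambda_kw_k$ and sum. With $\Delta=\psi(Y)\wedge x-\hat X\wedge x$, we obtain $\E[\xi\Delta]\le0$.

\emph{Step 3: the manager.} By concavity,
\[
U(\psi(Y)\wedge x)-U(\hat X\wedge x)\le U'(\hat X\wedge x)\,\Delta\le\xi\Delta.
\]
The last step is an equality on $\{\hat X\le x\}$. On $\{\hat X>x\}$ it holds because $\Delta\le0$ and $U'(x)\ge\xi$. Hence
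\[
\E[U(\psi(Y))\wedge v]\le\E[U(\hat X)\wedge v]
\]
for $v=U(x)$. By monotone convergence this holds for all $v\in[v_0,\infty]$, where $v_0=U(w_0)$. A concave nondecreasing $G$ can be written, for $u\ge v_0$ in the range of $U$, as
\[
G(u)=G(v_0)+\int_{(v_0,\infty]}(u\wedge v-v_0)\,\kappa(dv)
\]
with a finite measure $\kappa$. Integrating against $\kappa$ proves \eqref{eq:main}.
\end{proof}

For example, $c_k=e^k$ and $w_k\propto(k+1)^{-1-\varepsilon}$ give $\psi(y)\ge c\,y/\log^{1+\varepsilon}(e+y)$, with $c>0$ depending on $\varepsilon$. The next result shows that $\varepsilon=0$ is impossible.

\begin{theorem}\label{th:threshold}
Let $\psi:[0,\infty)\to(0,\infty)$ be nondecreasing, and put $I=\int_1^\infty\psi(y)y^{-2}dy$.
\begin{enumerate}
\item[(i)] If $I<1$, there is a ladder for which \eqref{eq:main} holds in every It\^o market, for every utility and every best response.
\item[(ii)] If $I>1$, then for every utility $U$ there is a canonical market in which no $\hat X\in\CC$ satisfies \eqref{eq:main}.
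\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\lambda=1/I$ and $c_k=\lambda^k$. Put $w_0=\psi(c_1)$ and $w_k=(\psi(c_{k+1})-\psi(c_k))/c_k$ for $k\ge1$. The corresponding guarantee function dominates $\psi$, and is at most $\psi(\lambda y)$ for $y\ge1$. By \eqref{eq:kraft}, $\sum_kw_k\le\lambda I=1$. Add the unused capital to book $0$ and apply Theorem \ref{th:ladder}.

(ii) We have $I=\int_0^1\psi(1/u)\,du$. So there are $1=u_0>\dots>u_N>u_{N+1}=0$ such that the numbers $x_i=\psi(1/u_i)$ satisfy $\sum_{i=0}^Nx_i(u_i-u_{i+1})>1$. Choose decreasing events $A_i$ with $\QQ(A_i)=u_i$. Let $d\PP/d\QQ$ be proportional to $M^i$ on $E_i=A_i\setminus A_{i+1}$, where $M>1$.

Suppose that $\hat X\in\CC$ satisfies \eqref{eq:main}. Taking $V=U(\cdot\wedge x_i)$ and $Y=\one_{A_i}/u_i$ gives
\[
U'(x_i)\,\E[(x_i-\hat X)^+]\le\E[U(x_i)-U(\hat X\wedge x_i)]\le\PP(A_i^c)\big(U(x_i)-U(\psi(0))\big).
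\]
The density on $A_i^c$ is at most $1/M$ times the density on $E_i$. Thus $\E_\QQ[(x_i-\hat X)^+\one_{E_i}]\le C/M$, with $C$ independent of $M$ and $\hat X$. For large $M$ this forces $\E_\QQ[\hat X]>1$, a contradiction.
\end{proof}

\begin{remark}
The proof of Theorem \ref{th:ladder} uses only that $\XX$ is a convex set of continuous processes and is stable under stopping. The theorem therefore remains valid if each book must also keep its portfolio proportions in given predictable convex sets containing $0$, for instance because of a regulatory limit. The supremum is then taken over the wealths attainable under that constraint.
\end{remark}

\section{CRRA Preferences}\label{sec:crra}

Part (ii) of Theorem \ref{th:threshold} relies on the need to satisfy many managers at once. A single manager who knows the trader's utility might hope to do much better, by offering him a menu that reveals the market. We show that she gains at most a constant factor.

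Let $U_r(x)=x^r/r$ for $r\ne0$, and $U_0=\log$. The trader has utility $U_p$ and the manager has utility $U_q$. Her certainty equivalent and her first best are
\[
\CE_q(X)=U_q^{-1}\big(\E[U_q(X)]\big),\qquad \CE_q^*=\sup_{Y\in\CC}\CE_q(Y).
\]

\begin{definition}
The \emph{price of delegation} $\Gamma_{p,q}(T)$ is the infimum of the numbers $\Gamma$ for which some mandate has the following property. In every It\^o market on $[0,T]$ with $|\theta|\le1$, the trader has a best response $\hat X$ with $\CE_q(\hat X)\ge\CE_q^*/\Gamma$.
\end{definition}

The mandate may depend on $p$, $q$ and $T$, and ties are broken in the manager's favor. By a time change, the bound $|\theta|\le\bar\theta$ amounts to replacing $T$ by $\bar\theta^2T$.

\begin{theorem}\label{th:price}
Let $q<p\le1$. There are constants $c=c(p,q)>0$ and $C=C(q)$ such that
\[
c\,T\le\Gamma_{p,q}(T)\le C\,T\qquad\text{for all }T\ge1.
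\]
The upper bound holds for every best response to a ladder with $O(T)$ equal books, which does not depend on $p$. The lower bound holds already on the canonical markets.
\end{theorem}

If $p=q<1$, the price is $1$, since no constraint is needed. Any strict difference in risk aversion, with the manager the more cautious, therefore changes its order.

\subsection{The upper bound}
Let $N=\lceil C_qT\rceil$ be as in Lemma \ref{lem:trunc}. Take $c_k=e^k$ and $w_k=1/(N+1)$ for $0\le k\le N$. Then
\[
\psi(y)\ge\frac{y\wedge e^N}{e(N+1)}.
\]
A best response exists by Lemma \ref{lem:exist}, and $U_q$ is more risk--averse than $U_p$. Theorem \ref{th:ladder} and Lemma \ref{lem:trunc} give $\CE_q(\hat X)\ge\CE_q^*/(2e(N+1))$. \qed

\subsection{The lower bound}
We construct a path of markets along which the trader's objective grows in the direction of the manager's objective. Whatever the mandate gives the manager along the path then accumulates in the trader's value, and the budget constraint bounds that value.

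Put $d=p-q$, $\beta=\max(1,-q)$ and $N=\lfloor T/(32\beta^2)\rfloor$. Since $\Gamma_{p,q}\ge1$, we may assume $N\ge1$. Let $y_j=\sqrt{2\pi T}\,e^j$. For $1\le j\le N$, Lemma \ref{lem:blocks} provides probabilities $\PP^j$ on the canonical space and claims $Y^j\in\CC$ such that every mixture of the $\PP^j$ has $|\theta|\le1$, and
\begin{equation}\label{eq:blocks}
\sum_{j=1}^N\E^j[X/y_j]\le9\quad\text{for all }X\in\CC,\qquad\E^j\big[(Y^j/y_j)^{-\beta}\big]\le24(8\beta)^\beta.
\end{equation}

\emph{Step 1: the markets.} For $s>0$ define
\[
g_j(s)=\exp(-se^{-dj}),\qquad\omega_j(s)=\frac{g_j'(s)}{\sum_ig_i'(s)},\qquad\PP_s\propto\sum_jg_j(s)\,y_j^{-p}\,\PP^j.
\]
Up to an increasing affine transformation, the trader's objective under $\PP_s$ is
\begin{equation}\label{eq:trader}
\sum_jg_j(s)\,\E^j[U_p(X/y_j)].
\end{equation}
Consider the power means
\[
M^s_r(X)=U_r^{-1}\Big(\sum_j\omega_j(s)\,\E^j[U_r(X/y_j)]\Big),
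\]
which are nondecreasing in $r$. As a function of $j$, the weight $g_j(s)y_j^{q-p}$ is proportional to $\omega_j(s)$. Hence, under $\PP_s$, we have $\CE_q(X)=K_sM_q^s(X)$ with $K_s>0$ independent of $X$. This includes the case $q=0$.

\emph{Step 2: the first best.} We claim that
\begin{equation}\label{eq:firstbest}
\sup_{Y\in\CC}M_q^s(Y)\ge c_*\qquad\text{for all }s>0,
\end{equation}
where $c_*>0$ depends only on $p$ and $q$.

We have $\omega_j\propto e^{f(j)}$ with $f(x)=-dx-se^{-dx}$. Put $x_0=(\log s)/d$ and $\delta=d(1-e^{-d})$. Then $f'\ge\delta$ to the left of $x_0-1$, and $f'\le-\delta$ to the right of $x_0+1$. Since $\omega_j\le1$, it follows that
\[
\Sigma:=\sum_j\omega_j^{1/(1+\beta)}\le2+\frac{2}{1-e^{-\delta/(1+\beta)}}.
\]
The claim $Y=\Sigma^{-1}\sum_j\omega_j^{1/(1+\beta)}Y^j$ belongs to $\CC$. Keeping only its $j$th term under $\PP^j$, we get from \eqref{eq:blocks}
\[
\sum_j\omega_j\,\E^j\big[(Y/y_j)^{-\beta}\big]\le24(8\beta)^\beta\,\Sigma^{1+\beta}.
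\]
As $M^s_q\ge M^s_{-\beta}$, this proves \eqref{eq:firstbest}.

\emph{Step 3: incentives.} Suppose that a mandate achieves $\Gamma$, and let $X_s$ be the corresponding best response under $\PP_s$. Put
\[
v_j(s)=\E^j[U_p(X_s/y_j)],\qquad\kappa=U_p(c_*/\Gamma).
\]
Steps 1 and 2 give $M_p^s(X_s)\ge M_q^s(X_s)\ge c_*/\Gamma$, that is,
\begin{equation}\label{eq:served}
\sum_j\omega_j(s)v_j(s)\ge\kappa.
\end{equation}
Jensen's inequality and \eqref{eq:blocks} give $v_j\le U_p(9)$. Together with \eqref{eq:served}, this shows that each $v_j$ is bounded on compact subsets of $(0,\infty)$.

The measures $\PP_s$ are equivalent, so the trader faces the same set $\MM$ under all of them. By \eqref{eq:trader},
\begin{equation}\label{eq:ic}
J(s):=\sum_jg_j(s)v_j(s)\ge\sum_jg_j(s)v_j(s')\qquad\text{for all }s,s'>0.
\end{equation}
We apply the usual envelope argument \cite{MS}. By \eqref{eq:ic},
\[
\sum_j\big(g_j(s)-g_j(s')\big)v_j(s')\le J(s)-J(s')\le\sum_j\big(g_j(s)-g_j(s')\big)v_j(s),
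\]
so $J$ is locally Lipschitz. The function $J(\cdot)-\sum_jg_j(\cdot)v_j(s)$ has a minimum at $s$. Therefore, for almost every $s$,
\[
J'(s)=\sum_jg_j'(s)v_j(s)\le\kappa\sum_jg_j'(s),
\]
by \eqref{eq:served} and $g_j'<0$. Thus $J-\kappa\sum_jg_j$ is nonincreasing. By \eqref{eq:ic} it is at least $\sum_jg_j(s)(v_j(1)-\kappa)$, which tends to $0$ as $s\to\infty$. We conclude that
\[
J(1)\ge\kappa\sum_jg_j(1).
\]

\emph{Step 4: the budget.} We have $1/e\le g_j(1)\le1$. By Jensen's inequality and \eqref{eq:blocks},
\[
U_p(c_*/\Gamma)\le\frac{J(1)}{\sum_jg_j(1)}\le U_p\bigg(\frac{\sum_jg_j(1)\,\E^j[X_1/y_j]}{\sum_jg_j(1)}\bigg)\le U_p(9e/N).
\]
Hence $\Gamma\ge c_*N/(9e)$, which completes the proof of Theorem \ref{th:price}. \qed

\begin{remark}
The lower bound uses the budget constraint only through \eqref{eq:blocks}. It therefore also holds if the manager may randomize with an independent device of known law.
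\end{remark}

\section{Arbitrary Monotone Preferences}\label{sec:monotone}

We now allow a trader who is risk--seeking, or more cautious than the manager, or not comparable with her. Write $X'\succeq X$ if $\PP(X'\ge x)\ge\PP(X\ge x)$ for all $x$. Call $X\in\MM$ \emph{undominated} if every $X'\in\MM$ with $X'\succeq X$ has the same law as $X$. If $U$ is any strictly increasing function, a maximizer of $\E[U(X)]$ with finite value is undominated.

\begin{definition}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. A mandate is \emph{$\psi$--aligned} in a market if, for all $X\in\MM$, $Y\in\CC$ and $y\ge0$, there is $X'\in\MM$ with
\[
X'\succeq X\qquad\text{and}\qquad\PP(X'\ge\psi(y))\ge\PP(Y\ge y).
\]
\end{definition}

Under such a mandate an undominated $X$ satisfies $\PP(X\ge\psi(y))\ge\PP(Y\ge y)$ for all $y$. Equivalently,
\begin{equation}\label{eq:fosd}
X\succeq\psi(Y)\qquad\text{for every undominated }X\in\MM\text{ and every }Y\in\CC.
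\end{equation}
Conversely, if $\Omega$ is finite and $\MM$ is closed, then \eqref{eq:fosd} implies alignment. Indeed, maximizing the mean over the compact set $\{X'\in\MM:X'\succeq X\}$ produces an undominated element.

\subsection{A mandate for all traders}

\begin{theorem}\label{th:chain}
Suppose that $\int_1^\infty\psi(y)\,y^{-2}\log y\,dy\le1/9$. There is a mandate that is $\psi$--aligned, and so satisfies \eqref{eq:fosd}, in every market with the properties \eqref{eq:C}. This includes all It\^o markets and all arbitrage--free one--period markets with finitely many states.
\end{theorem}

The condition allows $\psi(y)\ge c\,y/\log^{2+\varepsilon}(e+y)$.

\begin{proof}
Put $x_k=\psi(6\cdot3^k)$ for $k\ge0$. On $[6\cdot3^k,18\cdot3^k]$ we have $\log y\ge k+1$, and the integral of $y^{-2}$ is $3^{-k}/9$. Hence
\begin{equation}\label{eq:chainbudget}
\sum_{k\ge0}(k+1)3^{-k}x_k\le1.
\end{equation}

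\emph{The mandate.} The amount $x_0$ is held in cash. For each pair $0\le j<k$ there is a book with capital $3^{-k}x_k$ and target value $x_k$. The trader chooses the event $B_{k,j}$ on which he presents this book as having reached its target. The only requirement is $3^k\one_{B_{k,j}}\in\CC$. Book $(k,j)$ can promote him from rank $j$ to rank $k$, and has no other use. Formally, $\ell_0=0$ and
\[
\ell_k(\omega)=\begin{cases}k&\text{if }\omega\in B_{k,\ell_{k-1}(\omega)},\\ \ell_{k-1}(\omega)&\text{otherwise.}\end{cases}
\]
Since $\sum_{k,j}\QQ(B_{k,j})\le\sum_kk3^{-k}<\infty$, the final rank $\ell=\lim_k\ell_k$ is finite a.s. The terminal wealth is $x_\ell$, and any surplus is written off. We have $x_\ell\le x_0+\sum_{k,j}x_k\one_{B_{k,j}}$, so $x_\ell\in\CC$ by \eqref{eq:C} and \eqref{eq:chainbudget}. Let $\MM$ be the set of all such $x_\ell$. It depends on $\PP$ only through its null sets.

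\emph{Alignment.} Fix a family $(B_{k,j})$, a claim $Y\in\CC$ and $y\ge0$. If $y<6$, then $x_\ell\ge\psi(y)$ and there is nothing to prove. Otherwise choose $k\ge1$ with $2\cdot3^k\le y<6\cdot3^k$, and let $B=\{Y\ge y\}$. Since $x_k\ge\psi(y)$, it suffices to find a family whose final rank $\ell'$ satisfies $\ell'\succeq\ell$ and $\PP(\ell'\ge k)\ge\PP(B)$. Define
\[
B'=(B\cap\{\ell\le k\})\cup\{\ell_k=k<\ell\}.
\]
A promotion from rank $k$ must use one of the books $(i,k)$ with $i>k$. Therefore
\[
3^k\one_{B'}\le\tfrac12Y+\sum_{i>k}3^{k-i}\,\big(3^i\one_{B_{i,k}}\big).
\]
The coefficients sum to one, so $3^k\one_{B'}\in\CC$.

The events $E_j=\{\ell_{k-1}=j\}$, $j<k$, partition $\Omega$. Replace $B_{k,j}$ by $B'$ for exactly those $j$ with
\begin{equation}\label{eq:switch}
\PP(B\cap E_j)>\PP(\{\ell\ge k\}\cap E_j).
\end{equation}
On the other events $E_j$ the final rank does not change. Now fix $j$ satisfying \eqref{eq:switch}. On $E_j\cap\{\ell>k\}$ the event $B'$ occurs exactly when $\ell_k=k$. There $\ell'_k=\ell_k$, and hence $\ell'=\ell$. It also follows that $\ell'\ge k$ on all of $B\cap E_j$. We check that
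\[
\PP(\{\ell'\ge i\}\cap E_j)\ge\PP(\{\ell\ge i\}\cap E_j)\qquad\text{for every }i.
\]
For $i>k$ this follows from $\ell'=\ell$ on $E_j\cap\{\ell>k\}$. For $i\le j$ both sides equal $\PP(E_j)$. For $j<i\le k$, note that on $E_j$ the rank $\ell$ takes no value strictly between $j$ and $k$. The right side then equals $\PP(\{\ell\ge k\}\cap E_j)$, the left side is at least $\PP(B\cap E_j)$, and \eqref{eq:switch} applies.

Summing over all $j<k$ gives $\ell'\succeq\ell$. Moreover $\PP(\{\ell'\ge k\}\cap E_j)\ge\PP(B\cap E_j)$ for every $j<k$, whether or not \eqref{eq:switch} holds. Hence $\PP(\ell'\ge k)\ge\PP(B)$.
\end{proof}

\begin{remark}
Let $|\theta|\le1$, $T\ge1$ and $q<1$, and take $\psi(y)=(y\wedge e^N)/(9(N+1)^2)$ with $N$ as in Lemma \ref{lem:trunc}. The theorem applies, and every undominated choice has $\CE_q\ge\CE_q^*/(18(N+1)^2)$. The manager thus loses a factor $O(T^2)$.

The trader's problem under this mandate is not convex, and we do not assert that it has a maximizer. The proof also covers near--maximizers. Since $\E[U(x_\ell)]=U(x_0)+\sum_{i\ge1}(U(x_i)-U(x_{i-1}))\PP(\ell\ge i)$, a choice within $\varepsilon$ of his supremum satisfies
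\[
\PP(\ell\ge k)\ge\PP(Y\ge2\cdot3^k)-\frac{\varepsilon}{U(x_k)-U(x_{k-1})}
\]
for all $Y\in\CC$, whenever the supremum is finite and the denominator is positive.
\end{remark}

\subsection{The second logarithm is necessary}

The mandate above uses $k$ books at level $k$, where a ladder uses one. In finite--state markets the resulting second logarithm cannot be avoided.

\begin{theorem}\label{th:two}
Suppose that $\psi(y)\ge c\,y/(\log y)^a$ for all large $y$, where $c>0$ and $a<2$. There is an arbitrage--free one--period market with finitely many states in which no mandate is $\psi$--aligned under every probability of full support. In particular, no closed mandate satisfies \eqref{eq:fosd} under all these probabilities.
\end{theorem}

\begin{proof}
Put $y_k=N^{3k}$ and $x_k=5y_k/N^2$ for $1\le k\le2N$. Since $\log y_k\le6N\log N$, we can fix $N\ge4$ so large that $\psi(y_k)\ge x_k$ for all these $k$. Note that $x_{k+1}>y_k$. Let
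\[
\varepsilon_k=(4Ny_{2N})^{-k},\qquad\eta=\varepsilon_{2N}4^{-N}/18,
\]
and fix an integer $M>1+1/\eta$.

\emph{Step 1: the market.} The \emph{main states} are the triples $(k,i,j)$ with $N<k\le2N$, $1\le i\le M$ and $1\le j\le N$. The $N$ states with given $(k,i)$ form a \emph{row of class $k$}, to which we assign the odds $y_k$. For $1\le l\le N$ let $D_l$ be the set of main states with $j\ge l$, and assign it the odds $y_l$. Let $\mathcal D$ be the family of all rows and all sets $D_l$, and write $y(E)$ for the odds of $E\in\mathcal D$.

Add an auxiliary state $o_E$ for each $E\in\mathcal D$, and one further auxiliary state $o$. Besides the bond, there is one asset for each $E\in\mathcal D$. It costs $1$, pays $y(E)$ on $E$, pays $4|\mathcal D|$ at $o_E$, and pays nothing elsewhere. Thus $y(E)\one_E\in\CC$.

Let $\nu$ be a measure on the main states with $\nu(E)\le1/y(E)$ for all $E\in\mathcal D$. Its total mass is $\nu(D_1)\le1/y_1$. It extends to a martingale measure, by giving $o_E$ the mass $(1-y(E)\nu(E))/(4|\mathcal D|)$ and $o$ the remainder. A small strictly positive $\nu$ shows that there is no arbitrage. For every such $\nu$,
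\begin{equation}\label{eq:nu}
\int X\,d\nu\le1\qquad\text{for all }X\in\CC.
\end{equation}

Call a main state $(k,i,j)$ \emph{lifted} by $X$ if $X(k,i,j)\ge x_{j+1}$. Every $X\in\CC$ has two properties:
\begin{enumerate}
\item[(a)] $X\le y_k$ on the rows of class $k$;
\item[(b)] $X$ lifts fewer than $Ny_{2N}$ states.
\end{enumerate}
For (a), apply \eqref{eq:nu} to a point mass of size $1/y_k$. For (b), suppose that $L\ge y_{2N}$ states with the same last coordinate $j$ are lifted. They lie in distinct rows. Giving each the mass $1/(Ly_j)$, we obtain from \eqref{eq:nu} that $x_{j+1}/y_j\le1$, which is false.

\emph{Step 2: the probabilities.} We use probabilities proportional to measures $\pi$ of the following kind. The auxiliary states have fixed positive masses with sum $\varepsilon_{2N}/4$. Each row of class $k$ is either \emph{spread} or \emph{concentrated}. In a spread row every state has mass $\varepsilon_k$, so the row has mass $N\varepsilon_k$. In a concentrated row every state has mass $\varepsilon_k/N$ and one state has an additional $2\varepsilon_k$, so the row has mass $3\varepsilon_k$.

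Suppose that a mandate is aligned under all these probabilities; the set $\MM$ is the same for all of them. Assume that each class has a spread row under $\pi$. Applying alignment $2N$ times, we can improve any element of $\MM$, in the order $\succeq$ given by $\pi$, to an $X\in\MM$ with
\begin{equation}\label{eq:guar}
\pi(X\ge x_l)\ge\pi(D_l)\quad(l\le N),\qquad\pi(X\ge x_k)\ge N\varepsilon_k\quad(N<k\le2N).
\end{equation}

\emph{Step 3: we may assume that no spread row has a lifted state.} Let $u(x)=\sum_{l=1}^{2N}4^{-l}\one_{\{x\ge x_l\}}$. Put $b(k,i,j)=u(x_j)$, and $b=0$ on the auxiliary states. Define
\[
\Phi(\pi,X)=\int\big(u(X)-b\big)\,d\pi.
\]
Only lifted and auxiliary states contribute positively. By (b) and $u\le1/3$, we always have $\Phi\le1$. Since $\int b\,d\pi=\sum_{l\le N}4^{-l}\pi(D_l)$, condition \eqref{eq:guar} implies $\Phi\ge0$.

Start with all rows spread and with an $X\in\MM$ satisfying \eqref{eq:guar}. Suppose that a spread row, of class $k$ say, contains a lifted state. Let $j$ be the smallest lifted index in that row, and let $\Delta_1,\dots,\Delta_N$ be the values of $u(X)-b$ along the row. Then $\Delta_j\ge4^{-j-1}$, $\Delta_l\le0$ for $l<j$, and $\Delta_l\le4^{-l}/3$ for all $l$. Hence $\sum_l\Delta_l\le\frac49\,4^{-j}$. Change $\pi$ by concentrating this row at $j$. With $X$ fixed, $\Phi$ increases by
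\[
\varepsilon_k\Big(2\Delta_j-\Big(1-\frac1N\Big)\sum_l\Delta_l\Big)\ge\varepsilon_k\Big(\frac12-\frac49\Big)4^{-j}\ge\eta.
\]
Next improve $X$ under the new $\pi$, so that \eqref{eq:guar} holds again. This does not decrease $\Phi$, because $u$ is nondecreasing.

Since $0\le\Phi\le1$, the operation can be performed at most $1/\eta<M-1$ times. In particular every class always keeps a spread row. We end with a pair $(\pi,X)$ that satisfies \eqref{eq:guar} and has no lifted state in a spread row.

\emph{Step 4: the budget.} Fix $k>N$. Every main state in $\{X\ge x_k\}$ is lifted, so it lies in a concentrated row. By (a), that row has class at least $k$. By (b), the states of this event in classes above $k$ have total mass at most $3Ny_{2N}\varepsilon_{k+1}=\frac34\varepsilon_k$. The auxiliary states have mass at most $\frac14\varepsilon_k$. So by \eqref{eq:guar}, the event has mass at least $(N-1)\varepsilon_k$ within the concentrated rows of class $k$. It must meet at least $(N-1)/3\ge N/4$ of them.

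For each class $k$, select $\lceil N/4\rceil$ states with $X\ge x_k$ in distinct rows of that class, and give each the $\nu$--mass $1/y_k$. The total mass is at most $N^2/y_{N+1}\le1/y_N$, so \eqref{eq:nu} applies. But
\[
\int X\,d\nu\ge N\cdot\frac N4\cdot\frac5{N^2}>1,
\]
a contradiction.
\end{proof}

\section{An Example with Projected Risk Limits}\label{sec:example}

The limits of \cite{CHI,MPR} are computed by holding the portfolio proportions $\zeta(t)$ and the market coefficients fixed over a short window. Suppose that the risk measure is fixed, and that the threshold is a function of time and the current coefficients. The constraint then has the form
\begin{equation}\label{eq:projected}
\zeta(t)\in\mathcal A(t,\mu(t),\sigma(t)),
\end{equation}
where $\mathcal A$ is a deterministic, measurable, closed--valued correspondence containing $0$. We call any constraint \eqref{eq:projected} a \emph{projected limit}. This covers VaR, TVaR and the other distortion risk measures of \cite[Section 4]{MPR} with such thresholds. Unlike a mandate, a projected limit may use the true drift.

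\begin{theorem}\label{th:example}
Let $q<0<p<1$ and $T\ge1$. There is a one--stock It\^o market with $|\theta|\le1$ in which, for every projected limit, every optimal wealth $\hat X$ of the trader $U_p$ satisfies
\[
\log\frac{\CE_q^*}{\CE_q(\hat X)}\ge\frac{|q|}{4(1-q)^2}\,T-C\sqrt T.
\]
The constant $C$ depends only on $q$.
\end{theorem}

In the same market the ladder of Theorem \ref{th:price} makes the left side at most $\log T+O(1)$.

\begin{proof}
Let the filtration be generated by a one--dimensional $W$. Put $\tau=T/2$, $a=\sqrt{|q|}/(1-q)$ and $A=\{W(\tau)\ge-a\tau\}$. Take $\sigma=1$ and $\theta(t)=\one_{\{t>\tau\}}\one_A$. A large early fall in the stock thus removes all later opportunities. The manager wants to insure against this event, and we show that the trader never does.

\emph{The manager.} Since $\theta=0$ on $[0,\tau]$, half of the capital replicates $\one_{A^c}/(2\PP(A^c))$. Invest the other half with the Merton proportion $\theta/(1-q)$. As $\PP(A^c)\le e^{-a^2\tau/2}$, the resulting wealth $Y$ satisfies
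\begin{equation}\label{eq:exY}
\E[Y^q]\le2^{-q}\Big(\PP(A^c)^{1-q}+e^{q\tau/(2(1-q))}\Big)\le2^{1-q}e^{-(1-q)a^2\tau/2}.
\end{equation}

\emph{The trader.} We use \cite[Theorem 14]{HIM}, extended to time--dependent closed sets in \cite[Section 3]{MPR}. Let
\[
f(t,z)=\frac{z^2}{2}+p\sup_{\zeta\in\mathcal A(t,\theta(t),1)}\Big\{\zeta(\theta(t)+z)-\frac{1-p}{2}\zeta^2\Big\}.
\]
The BSDE
\begin{equation}\label{eq:bsde}
L(t)=\int_t^Tf(u,Z(u))\,du-\int_t^TZ(u)\,dW(u)
\end{equation}
has a unique solution with $L$ bounded, and $\int Z\,dW$ is a BMO martingale. The process $X^pe^L$ is a supermartingale for every compliant strategy, and a martingale for an optimal one. An optimal $\zeta$ therefore attains the supremum defining $f(t,Z(t))$, $dt\otimes d\PP$--a.e.

On $(\tau,T]$ the driver is $\FF_\tau$--measurable, so $Z=0$ there. Hence $L(\tau)=\gamma\one_A$ for a constant $\gamma$, and $\gamma\ge0$ because $0\in\mathcal A$. On $A^c$ the trader holds no stock after $\tau$. Lemma \ref{lem:sign} gives $Z\ge0$ on $[0,\tau]$. Comparison with the position $0$ gives $\zeta Z\ge\frac{1-p}{2}\zeta^2$ on that interval. Thus $\zeta\ge0$ on $[0,\tau]$.

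Let $d\tilde\PP/d\PP=\exp(-aW(\tau)-a^2\tau/2)$, so that $\tilde W(t)=W(t)+at$ is a $\tilde\PP$--Brownian motion on $[0,\tau]$. Since $\zeta\ge0$, the trader's wealth $X$ is a $\tilde\PP$--supermartingale on $[0,\tau]$. By Markov's inequality, the event
\[
F=\{-\sqrt\tau\le\tilde W(\tau)<0\}\cap\{X(\tau)\le6\}\subset A^c
\]
has $\tilde\PP(F)\ge\frac13-\frac16$. On $F$ we have $\hat X\le6$ and $d\PP/d\tilde\PP\ge\exp(-a^2\tau/2-a\sqrt\tau)$. Therefore
\[
\E[\hat X^q]\ge6^{q-1}\exp(-a^2\tau/2-a\sqrt\tau).
\]
Divide by \eqref{eq:exY} and raise to the power $1/|q|$. This gives $\log(\CE_q^*/\CE_q(\hat X))\ge a^2\tau/2-C\sqrt T$, as claimed.
\end{proof}

\section{Conclusions}

A manager who knows nothing about expected returns can make a bolder trader serve her almost as well as she could serve herself. She does so by capping profits in separate books. For CRRA preferences and a bounded market price of risk, her growth rate then falls short of the first best by at most $(\log T+O(1))/T$, and no mandate does better in the worst case. Projected limits can leave a gap that does not vanish as $T$ grows.

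The results concern thresholds and orders of magnitude, and the constants in Theorem \ref{th:price} need not be favorable at short horizons. The ladder guarantee assumes that the trader optimizes exactly. We do not know whether the exponent $2$ in Theorem \ref{th:chain} remains optimal when only It\^o markets are considered.

\appendix
\section{Auxiliary Results}

\begin{lemma}\label{lem:trunc}
Let $|\theta|\le1$. For $r\in(0,1)$ and $Y\in\CC$ we have $\E[Y^r]\le b^r$, where $b=e^{T/(2(1-r))}$. Moreover, for each $q<1$ there is a constant $C_q$ such that, for $T\ge1$ and $N=\lceil C_qT\rceil$,
\[
\sup_{Y\in\CC}\CE_q(Y\wedge e^N)\ge\tfrac12\CE_q^*.
\]
\end{lemma}

\begin{proof}
Let $D=\mathcal E(-\int\theta'dW)(T)$ and $a=r/(1-r)$. Then $\E[DY]\le1$ and $\E[D^{-a}]\le e^{a(a+1)T/2}$. H\"older's inequality gives $\E[Y^r]\le\E[D^{-a}]^{1-r}\le b^r$.

Now fix $r\in(q\vee0,1)$. Then $v=\CE_q^*$ lies in $[1,b]$. For $x\ge e^N$ we have $x^{q-1}\le e^{-(r-q)N}x^{r-1}$. Hence
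\[
\E[U_q(Y)]\le\E[U_q(Y\wedge e^N)]+e^{-(r-q)N}b^r/r.
\]
On the other hand, $U_q(v)-U_q(v/2)\ge v^q/2\ge b^{-|q|}/2$. It therefore suffices that $e^{(r-q)N}\ge2b^{r+|q|}/r$, which holds if $C_q$ is large enough.
\end{proof}

\begin{lemma}\label{lem:exist}
A ladder admits a best response if $\{U(X):X\in\MM\}$ is uniformly integrable. This is the case if the ladder has finitely many books, or if $|\theta|\le1$ and $U=U_p$ with $p<1$.
\end{lemma}

\begin{proof}
Let $\sum_kw_kX^i_k(T)$, $i\ge1$, be a maximizing sequence. The vectors $(2^{-k}X_k^i(T)/c_k)_k$ are bounded in the Hilbert space $L^2(\QQ;\ell^2)$. By Mazur's lemma, after passing to convex combinations of tails, we may assume that $X_k^i(T)\to Y_k$ in $L^2(\QQ)$ for every $k$. The sequence stays in $\MM$ by convexity, and remains maximizing by concavity.

By \eqref{eq:C} we have $Y_k\in\CC$, and clearly $Y_k\le c_k$. Since $\E_\QQ|X_k^i(T)-Y_k|\le2$ and $\sum_kw_k=1$, the total wealths converge in $L^1(\QQ)$ to $\sum_kw_kY_k$. By uniform integrability this limit attains the supremum. By \eqref{eq:stop} it is dominated by an element of $\MM$.

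Finally, $U(X)\ge U(w_0)$ on $\MM$. For a finite ladder $U(X)$ is also bounded above. In the second case, uniform integrability follows from Lemma \ref{lem:trunc} with $r>p\vee0$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $\beta\ge1$, $N=\lfloor T/(32\beta^2)\rfloor\ge1$ and $y_j=\sqrt{2\pi T}\,e^j$. On the canonical space there are $\PP^j\sim\QQ$ and $Y^j\in\CC$, $1\le j\le N$, that satisfy \eqref{eq:blocks} and such that every mixture of the $\PP^j$ has $|\theta|\le1$.
\end{lemma}

\begin{proof}
Put $a=1/(4\beta)$, $z_j=\sqrt{2Tj}$ and $\xi_j=|R(T)-z_j|$. Then $z_j\le aT$, and for $j<N$ we have $z_{j+1}-z_j=2T/(z_j+z_{j+1})\ge4$. If $\varphi$ is the $\QQ$--density of $R(T)$, then
\[
y_j\varphi(z_j+u)=\exp\Big(-\frac{uz_j}{T}-\frac{u^2}{2T}\Big).
\]
This is at most $e^{a|u|}$ for all $u$, and at least $e^{-1/2}$ for $u\in[-1,0]$. In particular $y_j\E_\QQ[e^{-\xi_j}]\ge e^{-1/2}(1-e^{-1})>1/3$. Define
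\[
\frac{d\PP^j}{d\QQ}=\frac{e^{-\xi_j}}{\E_\QQ[e^{-\xi_j}]}\le3y_je^{-\xi_j},\qquad Y^j=\frac a2\,y_je^{-2a\xi_j}.
\]
The spacing of the $z_j$ gives $\sum_je^{-\xi_j}\le2/(1-e^{-4})\le3$, which proves the first part of \eqref{eq:blocks}. Next, $\E_\QQ[Y^j]\le\frac a2\int_\R e^{-a|u|}du=1$, so $Y^j\in\CC$. Since $2a\beta=1/2$ and $a\le1/4$,
\[
\E^j\big[(Y^j/y_j)^{-\beta}\big]\le3(2/a)^\beta\int_\R e^{-|u|/4}\,du=24(8\beta)^\beta.
\]

A mixture of the $\PP^j$ has a density $h(R(T))$ with $h(z+u)\le e^{|u|}h(z)$. The function $h(t,z)=\E_\QQ[h(z+R(T)-R(t))]$ is smooth for $t<T$ and satisfies the same inequality. Thus $\theta(t)=\partial_z\log h(t,R(t))$ lies in $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:sign}
The solution of \eqref{eq:bsde} satisfies $Z\ge0$, $dt\otimes d\PP$--a.e.\ on $[0,\tau]$.
\end{lemma}

\begin{proof}
On $[0,\tau]$ the driver is deterministic, with $f(t,0)=0$ and
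\[
|f(t,z)-f(t,z')|\le C(|z|+|z'|)|z-z'|.
\]
Bounded solutions therefore obey the comparison principle, by the BMO linearization used in \cite{HIM}. The value $L(\tau)=\gamma\one_A$ is a nondecreasing function of $W(\tau)$. Comparing the equations started from different values of $W(t)$, we see that $L(t)$ is a nondecreasing function of $W(t)$.

Hence $\E[(L(t)-L(s))(W(t)-W(s))\mid\FF_s]\ge0$ for $s<t\le\tau$. By \eqref{eq:bsde}, this means
\[
\E\Big[\int_s^tZ\,du\,\Big|\,\FF_s\Big]\ge\E\Big[(W(t)-W(s))\int_s^tf(u,Z(u))\,du\,\Big|\,\FF_s\Big].
\]
Apply this to each interval of a partition of $[s,t]$, condition on $\FF_s$ and sum. The right side then has $L^1$ norm at most
\[
C\,\E\Big[\max_i|\Delta_iW|\int_0^\tau Z^2\,du\Big],
\]
where the $\Delta_iW$ are the increments along the partition. This tends to zero with the mesh, since the BMO property gives $\int_0^\tau Z^2du\in L^2$. So $\int_0^\cdot Z\,du$ is a continuous submartingale of finite variation, and is therefore nondecreasing.
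\end{proof}

\end{document}
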